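# Minimax Rates for Group-Robust Markov Decision Processes via Source-Wise Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

When one policy must serve several source environments, how much offline data does each source have to supply? We answer this question, up to logarithmic factors, for the group-linear robust Markov decision process of Xu et al. (2026), whose guarantee is governed by the smallest source. Our suboptimality bound charges a source only for the features on which the adversary selects it, charges those features jointly, and subtracts the source's distance from the worst case. We prove a lower bound of the same form for general designs and gaps. Under robust single-policy concentrability, the minimax rate is determined by a gap-weighted harmonic sum of the source sample sizes. This rate requires the covered optimal policy to lie in a known class of low complexity, as it does with finitely many actions and ties broken by index, and we show that the requirement cannot be dropped. Under the original coverage condition, we improve the rate by a factor $\sqrt d$ at no extra computational cost and prove that the result is minimax optimal.

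## 1 Introduction

Institutions that pool their treatment records rarely contribute equally. A small clinic may join a study alongside a large hospital network, and it may or may not be the place where a common policy performs worst. A useful guarantee should say when the clinic's sample size matters.

Xu et al. (2026) model this setting by $K$ linear Markov decision processes (MDPs) with horizon $H$ and a shared $d$-dimensional feature map. An adversary mixes the sources separately in each feature coordinate. Their main theorem (Theorem 3) shows that their algorithm, GR-PEVI, satisfies

$$
\operatorname{SubOpt}(\widehat\pi;s)\le \widetilde O(dH)\sum_{h=1}^H\sum_{i=1}^d\mathbb E^{\pi^\star,P}[\phi_i(s_h,a_h)]\,\max_{k\in[K]}\|\mathbf e_i\|_{(\boldsymbol\Lambda_h^k)^{-1}}. \tag{1}
$$

Here $P$ is a data-dependent admissible model and $\boldsymbol\Lambda_h^k$ is the regularized Gram matrix of source $k$. Each coordinate pays for its least informative source, even if that source is far from being the worst. No lower bound accompanies (1).

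We sharpen (1) under the same data model and determine the resulting minimax rates. Suppose that source $k$ supplies $N_k$ trajectories, covers the optimal policy with concentrability $C$, and exceeds the worst case by a margin $\gamma_k\ge0$ on the features that this policy uses. Under the conditions stated in Sections 3 and 4, the minimax error is, up to logarithms and truncation at $H$, the solution $\varepsilon^\star$ of

$$
\varepsilon=F(\varepsilon):=CdH^4\max_{J\subseteq[K],\,|J|\le d}\ \sum_{k\in J}\frac1{N_k(\varepsilon+H\gamma_k)}. \tag{2}
$$

The algorithm needs neither $C$ nor the margins. The table omits logarithms and orders the sample sizes as $N_{\min}=N_{(1)}\le\dots\le N_{(K)}=N_{\max}$.

| Coverage | Consequence of (1) | Upper and lower bounds proved here |
|---|---|---|
| Condition of Xu et al. | $d^2H^2/\sqrt{c^\dagger N_{\min}}$ | $d^{3/2}H^2/\sqrt{c^\dagger N_{\min}}$ |
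| Concentrability | $H^2\sqrt{Cd^3/N_{\min}}$ | $H^2\sqrt{Cd\sum_{k\le K\wedge d}1/N_{(k)}}$ |
| Concentrability and margins | $H^2\sqrt{Cd^3/N_{\min}}$ | $\varepsilon^\star$ |

For bounded $K$, the second row reduces the sample complexity by a factor $d^2$. It also shows that $K$ sources of a common size cost a factor $\sqrt{K\wedge d}$ in error, although $K$ enters (1) only logarithmically. By the third row, a source with a fixed positive margin needs order $1/\varepsilon$ trajectories instead of $1/\varepsilon^2$.

### 1.1 Related Work

For $d$-rectangular neighborhoods of a single nominal model, Blanchet et al. (2023) introduced robust partial coverage. Liu and Xu (2024) and Wang et al. (2024) obtained coordinate-wise bounds with multiplier $\widetilde O(\sqrt dH)$ from independent trajectories. Replacing $d$ by $\sqrt d$ in (1) is therefore expected, and it can also be extracted from the covering lemma of Xu et al. Our contribution is the dependence on the individual sources, together with the matching lower bounds.

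Pessimism through pointwise penalties was analyzed by Jin et al. (2021) and extended to games by Zhong et al. (2022). Step A of our algorithm follows them. Step B adapts the initial-state pessimism of Xie et al. (2021) and Zanette et al. (2021), and for $K=1$ our bound has the mean-feature form of the latter. In Markov games, Cui and Du (2022) aggregate uncertainty over a strategy, and Zhang et al. (2023) trade the coverage of a deviation against its suboptimality. Gaps between groups also help in static group-robust learning (Nguyen et al., 2024). These works do not give the rate (2).

Khamaru et al. (2021) and Lattimore (2023) showed that adaptive designs can make a single regression coefficient harder to estimate by a factor $\sqrt d$. We borrow their idea of correlating later covariates with earlier noise. Our construction stays inside the simplex, uses two batches, makes the competing data distributions identical, and operates in all sources and a constant fraction of the stages at once.

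Section 2 describes the model and algorithm. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 the limitations. Proofs are in the Supplementary Material.

## 2 Model and Method

### 2.1 Multi-Source Linear MDP and Offline Data

We use the model of Xu et al. (2026). The state space $\mathcal S$ is measurable and the action space $\mathcal A$ is compact metric. The known feature map $\boldsymbol\phi:\mathcal S\times\mathcal A\to\Delta^{d-1}$ takes values in the probability simplex, and is measurable and continuous in the action. Source $k$ has transitions and mean rewards

$$
P_h^k(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\mu_{h,i}^k,\qquad r_h^k(s,a)=\boldsymbol\phi(s,a)^\top\boldsymbol\theta_h^k,
$$

with probability measures $\mu_{h,i}^k$ and $\boldsymbol\theta_h^k\in[0,1]^d$. Observed rewards lie in $[0,1]$.

Source $k$ supplies $N_k\ge1$ trajectories, independently of the other sources. The data are *compliant*: given the stage-$h$ observations $(s_h,a_h,r_h,s_{h+1})$ of the source's earlier trajectories and the current pair $(s_h,a_h)$, the reward has mean $r_h^k(s_h,a_h)$ and the next state has law $P_h^k(\cdot\mid s_h,a_h)$. In particular, actions may depend on earlier trajectories.

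With $\boldsymbol\phi_h^{k,\tau}$ the feature observed in trajectory $\tau$, define

$$
\boldsymbol\Lambda_h^k=\mathbf I+\sum_\tau\boldsymbol\phi_h^{k,\tau}(\boldsymbol\phi_h^{k,\tau})^\top,\qquad
\boldsymbol\nu_h^k(V)=\boldsymbol\theta_h^k+\int V\,d\boldsymbol\mu_h^k,
$$

$$
\widehat{\boldsymbol\nu}_h^k(V)=(\boldsymbol\Lambda_h^k)^{-1}\sum_\tau\boldsymbol\phi_h^{k,\tau}\big(r_h^{k,\tau}+V(s_{h+1}^{k,\tau})\big).
$$

We write $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$. Minima of vectors are coordinate-wise.

### 2.2 Robust Formulation and Learning Objective

An admissible model uses, for each $(h,i)$, a mixture over $k$ of the pairs $(\mu_{h,i}^k,\theta_{h,i}^k)$. The robust value $V_h^\pi$ of a Markov policy is its smallest value over admissible models. By Proposition 1 of Xu et al. (2026),

$$
V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}\,\boldsymbol\phi(s,a)^\top\min_k\boldsymbol\nu_h^k(V_{h+1}^\pi),\qquad V_{H+1}^\pi=0. \tag{3}
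$$

They also show that greedy backward induction in (3) yields a policy that is optimal at every stage and state. Let $\pi^\star$ be any policy with this property, $V_h^\star$ its value, and $\operatorname{SubOpt}(\pi;s)=V_1^\star(s)-V_1^\pi(s)$. The *gap vector* of source $k$ is

$$
\mathbf g_h^k=\boldsymbol\nu_h^k(V_{h+1}^\star)-\mathbf w_h^\star\ge\mathbf 0,\qquad \mathbf w_h^\star=\min_k\boldsymbol\nu_h^k(V_{h+1}^\star).
$$

A *selector* $\sigma:[H]\times[d]\to[K]$ defines the admissible model $P^\sigma$ that uses source $\sigma(h,i)$ at $(h,i)$. For an initial state $s$, let

$$
\mathbf x_h^\sigma=\mathbb E^{\pi^\star,P^\sigma}[\boldsymbol\phi(s_h,a_h)\mid s_1=s],\qquad
\mathbf x_h^{\sigma,k}=\big(x_{h,i}^\sigma\mathbf 1\{\sigma(h,i)=k\}\big)_{i\in[d]}.
$$

Thus $\mathbf x_h^{\sigma,k}$ is the part of the mean feature assigned to source $k$.

### 2.3 Algorithm

Fix a nonempty class $\mathcal R$ of measurable rules $\mathcal S\to\mathcal A$, with the usual convention that suprema over it are measurable. Let $M_{\mathcal R}(n)<\infty$ be the largest number of distinct restrictions of $\mathcal R$ to $n$ states. For $\xi\in(0,1)$, set

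$$
\zeta=\log(1+N_{\max})+\frac1d\log\frac{8KH\,M_{\mathcal R}(2dN_{\max})}{\xi},\qquad \beta=9H\sqrt{d\zeta}.
$$

For finite $\mathcal A$, the main example is the class $\mathcal R_{\rm lin}$ of rules $\arg\max_a\boldsymbol\phi(\cdot,a)^\top\mathbf w$, $\mathbf w\in\mathbb R^d$, with ties broken by smallest index. The optimal policy with this tie-breaking belongs to $\mathcal R_{\rm lin}^H$. Since $q$ linear forms on $\mathbb R^d$ have at most $(2q+1)^d$ sign patterns, $M_{\mathcal R_{\rm lin}}(n)\le(1+n|\mathcal A|^2)^d$. Hence $\zeta$ is logarithmic.

**Algorithm 1 (Source-wise pessimism).**

**(A) Penalize, then minimize.** Set $\widetilde V_{H+1}=0$. For $h=H,\dots,1$, let $\widetilde w_{h,i}$ be the projection onto $[0,H-h+1]$ of

$$
\min_k\Big\{\widehat\nu_{h,i}^k(\widetilde V_{h+1})-\beta\|\mathbf e_i\|_{(\boldsymbol\Lambda_h^k)^{-1}}\Big\}.
$$

Set $\widetilde V_h=\max_a\boldsymbol\phi(\cdot,a)^\top\widetilde{\mathbf w}_h$, and let $\widetilde\pi_h$ be a measurable maximizer.

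**(B) Refine at the initial state $s$.** Given $\pi\in\mathcal R^H$ and an array of vectors $\mathbf v_h^k\in[0,H-h+1]^d$, put $U_h=\boldsymbol\phi(\cdot,\pi_h(\cdot))^\top\min_k\mathbf v_h^k$ and $U_{H+1}=0$. Call the array *plausible* if

$$
\|\mathbf v_h^k-\widehat{\boldsymbol\nu}_h^k(U_{h+1})\|_{\boldsymbol\Lambda_h^k}\le\beta\quad\text{for all }h,k.
$$

Let $\underline V(\pi)$ be the minimum of $U_1(s)$ over plausible arrays, or $-\infty$ if there are none.

**Output.** If $\max_\pi\underline V(\pi)>\widetilde V_1(s)$, let $\widehat\pi$ be a maximizer. Otherwise let $\widehat\pi=\widetilde\pi$.

The minimum exists by compactness. The maximum exists because $\underline V(\pi)$ depends on $\pi$ only through its actions at finitely many states. Step A has the same cost as GR-PEVI and can be run alone, with $M_{\mathcal R}=1$.

## 3 Theory

### 3.1 Decomposition of Suboptimality with Source Gaps

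The following decomposition holds for every selector. We can therefore follow the sources that the algorithm regards as worst and retain their true gaps.

**Lemma 1 (Decomposition).** Let $\mathbf w_h\in\mathbb R^d$, and let $U_h$ be bounded measurable functions with $U_{H+1}=0$ and $U_h(s')\ge\mathbb E_{a\sim\pi_h^\star(\cdot\mid s')}\boldsymbol\phi(s',a)^\top\mathbf w_h$ for all $h,s'$. Then, for every $\sigma$,

$$
V_1^\star(s)-U_1(s)\le\sum_{h=1}^H\sum_{k=1}^K\big\langle\mathbf x_h^{\sigma,k},\ \boldsymbol\nu_h^k(U_{h+1})-\mathbf w_h-\mathbf g_h^k\big\rangle.
$$

### 3.2 Suboptimality Upper Bound

**Theorem 2 (Suboptimality).** With probability at least $1-\xi$, the following hold for every initial state $s$ and every optimal policy $\pi^\star$.

(a) Both $\pi=\widetilde\pi$ and $\pi=\widehat\pi$ satisfy

$$
\operatorname{SubOpt}(\pi;s)\le\max_\sigma\sum_{h=1}^H\sum_{i=1}^dx_{h,i}^\sigma\Big(2\beta\|\mathbf e_i\|_{(\boldsymbol\Lambda_h^{\sigma(h,i)})^{-1}}-g_{h,i}^{\sigma(h,i)}\Big). \tag{4}
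$$

(b) If $\pi^\star\in\mathcal R^H$, then

$$
\operatorname{SubOpt}(\widehat\pi;s)\le\max_\sigma\sum_{h=1}^H\sum_{k=1}^K\Big(2\beta\|\mathbf x_h^{\sigma,k}\|_{(\boldsymbol\Lambda_h^k)^{-1}}-\langle\mathbf x_h^{\sigma,k},\mathbf g_h^k\rangle\Big). \tag{5}
$$

No coverage or minimum sample size is assumed. By the triangle inequality, (5) is at most (4). Discarding the gaps in (4) and maximizing each width over the sources gives an expression of the form (1), with a multiplier smaller by $\sqrt d$.

We derive rates under two conditions on the realized data, each for a fixed $s$ and $\pi^\star$. The first is that of Xu et al. (2026).

**Assumption 1 (Robust partial coverage).** For all $h,k,i$ and admissible $P$,

$$
\boldsymbol\Lambda_h^k-\mathbf I\succeq c^\dagger N_k\,\mathbb E^{\pi^\star,P}[\phi_i(s_h,a_h)^2\mid s_1=s]\,\mathbf e_i\mathbf e_i^\top.
$$

**Assumption 2 (Concentrability and margins).** For all $h,k,\sigma$,

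$$
\boldsymbol\Lambda_h^k-\mathbf I\succeq\frac{N_k}{C}\operatorname{diag}(\mathbf x_h^\sigma),\qquad g_{h,i}^k\ge\gamma_k\ge0\ \text{ whenever }x_{h,i}^\sigma>0.
$$

For one-hot features, the matrix inequality is the usual robust single-policy concentrability condition on visit counts. Zero margins are always allowed, and necessarily $\min_k\gamma_k=0$. The margins concern only the features reached by $\pi^\star$, so a source with a positive margin may still be the worst elsewhere.

The function $F$ in (2) is continuous and decreasing, and has a unique positive fixed point $\varepsilon^\star$. Let $\bar\varepsilon\ge\varepsilon^\star$ be the fixed point obtained when the maximal sum in (2) is replaced by $d$ times its largest term.

**Corollary 3 (Rates).** On the event of Theorem 2:

(a) Assumption 1 implies $\operatorname{SubOpt}(\widetilde\pi;s)\le18\,d^{3/2}H^2\sqrt{\zeta/(c^\dagger N_{\min})}$.

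(b) Assumption 2 implies $\operatorname{SubOpt}(\widetilde\pi;s)\le(1+81\zeta)\bar\varepsilon$.

(c) Assumption 2 with $\pi^\star\in\mathcal R^H$ implies $\operatorname{SubOpt}(\widehat\pi;s)\le(1+81\zeta)\varepsilon^\star$.

For example, take two sources with margins $0$ and $\gamma$, and let $\varepsilon\le H\gamma$. Up to logarithms, part (c) reaches accuracy $\varepsilon$ with $N_1\asymp CdH^4/\varepsilon^2$ and $N_2\asymp CdH^3/(\gamma\varepsilon)$. The bound (1) asks for $Cd^3H^4/\varepsilon^2$ trajectories from each.

## 4 Minimax Lower Bounds

### 4.1 General Designs and Gaps

A *profile* in dimension $d_0$ consists of:

- a vector $\mathbf p\in\Delta^{d_0-1}$;
- gaps $\mathbf g^k\in[0,1/2]^{d_0}$ with $\min_k\mathbf g^k=\mathbf 0$;
- for each source, design points $\mathbf q_1^k,\dots,\mathbf q_{n_k}^k\in\Delta^{d_0-1}$, with Gram matrix $\mathbf G_k=\sum_t\mathbf q_t^k(\mathbf q_t^k)^\top$.

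Its modulus is

$$
\omega(R,R')=\sup\Big\{\sum_ip_i\max_k(u_i^k-g_i^k):\ \|\mathbf u^k\|_{\mathbf G_k}\le R,\ \|\mathbf u^k\|_\infty\le R'\ \text{ for all }k\Big\}.
$$

**Theorem 4 (Lower bound for every profile).** Fix a profile. Let $K,H\ge2$, $d\ge4d_0+6$, and $N_k\ge8n_k+4d$. There is a finite family of instances with two states, finitely many actions, a common feature map and initial state $s$, and a common known compliant logging rule, with the following properties.

(i) Each instance has an optimal $\pi^\star\in\mathcal R_{\rm lin}^H$, and $\zeta=O(\log(2KHN_{\max}/\xi))$ for this class. At each stage there are two disjoint blocks of $d_0$ coordinates such that every feature chosen by $\pi^\star$ is $\mathbf p$ placed in one of them. On both blocks, source $k$ has gap $\mathbf g^k$. Almost surely, $\boldsymbol\Lambda_h^k-\mathbf I$ dominates $\frac16(\mathbf G_k\oplus\mathbf G_k)$ placed on these blocks.

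(ii) On every instance, the right-hand side of (5) is at most $H\omega(5\beta,\infty)$.

(iii) For every algorithm, there is an instance on which, with probability at least $1/3$, its output $\pi$ satisfies

$$
\operatorname{SubOpt}(\pi;s)\ge\frac H{16}\,\omega\Big(\frac{H\sqrt d}{48},\frac1{32}\Big).
$$

If all $\mathbf G_k\succeq dH^2\mathbf I$, the sup-norm constraint in (iii) is inactive. Parts (ii) and (iii) then match up to an absolute constant and a logarithmic rescaling of the Gram matrices. The next corollary does not need this eigenvalue condition.

**Corollary 5 (Minimax rates).** Let $K,H\ge2$, $d\ge14$, and $N_{\min}\ge12d$. There is an absolute constant $c>0$ such that every algorithm incurs each of the following errors, with probability at least $1/3$, on some instance satisfying the stated assumption almost surely with $\pi^\star\in\mathcal R_{\rm lin}^H$.

(a) Under Assumption 1, for any $0<c^\dagger\le2^{-14}d$: at least $c\min\{H,\ d^{3/2}H^2/\sqrt{c^\dagger N_{\min}}\}$.

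(b) Under Assumption 2, for any $C\ge96$ and $\gamma_k\in[0,1/128]$ with $\min_k\gamma_k=0$: at least $c\min\{H,\varepsilon^\star\}$.

Summing diagonal entries in the assumptions shows that $c^\dagger\le d$ and $C\ge1$ always hold. The corollary therefore covers both coverage ranges up to absolute constants.

### 4.2 Tie-Breaking and Data Collection

The restriction on $\pi^\star$ in Theorem 2(b) cannot be removed by any algorithm.

**Proposition 6 (Arbitrary tie-breaking).** Let $m\ge4$ be a power of two, $d=2m+1$, $K=m-1$, $H=2$, and $3d\le N_1\le\dots\le N_K$. Every algorithm has suboptimality at least $c\min\{1,d/\sqrt{N_1}\}$, with probability at least $1/24$, on some instance where Assumption 2 holds almost surely with $C=144$ for a deterministic optimal policy. Here $c>0$ is absolute.

If $N_2\ge dN_1$ and the margins are zero, then $\varepsilon^\star\asymp\sqrt{d/N_1}$ and $\bar\varepsilon\asymp d/\sqrt{N_1}$. Step A alone is thus optimal on this family, up to logarithms.

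The logging rules in our lower bounds use the outcomes of one batch to choose the actions of a second. Standard sample splitting (Jin et al., 2021) shows that some adaptivity is needed for the polynomial dependence on $K$.

**Proposition 7 (Independent trajectories).** Suppose each source supplies i.i.d. trajectories under a Markov behavior policy. Split them into $H$ folds, and let $\mathbf S_h^k$ be the unregularized stage-$h$ Gram matrix of fold $h$. There is an algorithm for which the following holds with probability at least $1-\xi$. If $\mathbf S_h^k\succeq\frac{N_k}{CH}\operatorname{diag}(\mathbf x_h^\sigma)$ for all $h,k,\sigma$, its suboptimality is at most

$$
H^{5/2}\sqrt{2Cd\log(2dKH/\xi)/N_{\min}}.
$$

## 5 Discussion

For compliant data, equation (2) describes which vectors of source sample sizes permit a given accuracy. The smallest sample size determines the minimax rate under Assumption 1. Under concentrability, up to $d$ sources contribute, each discounted by its margin.

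Our bounds match only up to logarithms. Step B is a nonconvex optimization tied to one initial state, and we do not give a polynomial-time implementation. Step A is efficient, and is optimal under Assumption 1 and whenever $\bar\varepsilon\asymp\varepsilon^\star$. We do not determine the sharp rate for independent trajectories.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Blanchet, J., Lu, M., Zhang, T., and Zhong, H. (2023). Double pessimism is provably efficient for distributionally robust offline reinforcement learning. *NeurIPS*.
- Cui, Q., and Du, S. S. (2022). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. arXiv:2206.00159.
- Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
- Haussler, D., and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry* 2.
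- Jin, Y., Yang, Z., and Wang, Z. (2021). Is pessimism provably efficient for offline RL? arXiv:2012.15085.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Liu, Z., and Xu, P. (2024). Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. arXiv:2403.09621.
- Nguyen, Q., Mehta, N. A., and Guzmán, C. (2024). Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690.
- Wang, H., Shi, L., and Chi, Y. (2024). Sample complexity of offline distributionally robust linear Markov decision processes. arXiv:2403.12946.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. arXiv:2106.06926.
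- Xu, M., Xia, Z., Cai, T., Zhou, D., and Si, N. (2026). Learning sequential decisions from multiple sources via group-robust Markov decision processes. arXiv:2602.01825.
- Zanette, A., Wainwright, M. J., and Brunskill, E. (2021). Provable benefits of actor-critic methods for offline reinforcement learning. arXiv:2108.08812.
- Zhang, Y., Bai, Y., and Jiang, N. (2023). Offline learning in Markov games with general function approximation. arXiv:2302.02571.
- Zhong, H., Xiong, W., Tan, J., Wang, L., Zhang, T., Wang, Z., and Yang, Z. (2022). Pessimistic minimax value iteration. arXiv:2202.07511.

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Lemma 1

Let $D_h=\mathbb E^{\pi^\star,P^\sigma}[V_h^\star(s_h)-U_h(s_h)\mid s_1=s]$. By (3) and the hypothesis, $D_h\le\sum_k\langle\mathbf x_h^{\sigma,k},\mathbf w_h^\star-\mathbf w_h\rangle$. In the $k$th term, substitute

$$
\mathbf w_h^\star=\boldsymbol\nu_h^k(U_{h+1})-\mathbf g_h^k+\int(V_{h+1}^\star-U_{h+1})\,d\boldsymbol\mu_h^k.
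$$

The law of $s_{h+1}$ is $\sum_ix_{h,i}^\sigma\mu_{h,i}^{\sigma(h,i)}$, so the integral terms sum to $D_{h+1}$. Sum over $h$ and use $D_{H+1}=0$. ∎

### S1.2 Proof of Theorem 2

Let $\mathcal V$ consist of the functions $\max_a\boldsymbol\phi(\cdot,a)^\top\mathbf w$ and $\boldsymbol\phi(\cdot,\rho(\cdot))^\top\mathbf w$, with $\mathbf w\in[0,H-1]^d$ and $\rho\in\mathcal R$.

**Lemma S1 (Uniform confidence sets).** With probability at least $1-\xi$, we have $\|\widehat{\boldsymbol\nu}_h^k(V)-\boldsymbol\nu_h^k(V)\|_{\boldsymbol\Lambda_h^k}\le\beta$ for all $h,k$ and $V\in\mathcal V$.

The class $\mathcal V$ need not have a finite sup-norm cover. We embed the next states in an independent array, in the spirit of Haghtalab et al. (2021), and then use double sampling (Haussler and Welzl, 1987).

*Proof.* Fix $(h,k)$ and suppress these indices. Put $N=N_k$, $L=d\zeta>2$, $M=M_{\mathcal R}(2dN_{\max})$, and $\xi_0=\xi/(KH)$. Write $s_\tau'$ for the next state, and define

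$$
\epsilon_\tau(V)=r_\tau+V(s_\tau')-\boldsymbol\phi_\tau^\top\boldsymbol\nu(V),\qquad Z(V)=\Big\|\sum_\tau\boldsymbol\phi_\tau\epsilon_\tau(V)\Big\|_{\boldsymbol\Lambda^{-1}}.
$$

Since $\widehat{\boldsymbol\nu}-\boldsymbol\nu=\boldsymbol\Lambda^{-1}(\sum_\tau\boldsymbol\phi_\tau\epsilon_\tau-\boldsymbol\nu)$, the error to be bounded is at most $Z(V)+H\sqrt d$.

*Coupling.* Let $\varrho_i$ be the density of $\mu_i$ with respect to $\sum_j\mu_j$. Using fresh randomness, draw $I_\tau=i$ with probability proportional to $\phi_{\tau,i}\varrho_i(s_\tau')$. Set $Y_{\tau,I_\tau}=s_\tau'$, and draw $Y_{\tau,i}\sim\mu_i$ afresh for $i\ne I_\tau$.

By compliance, the law of $(I_\tau,s_\tau')$ given the past and the current state–action pair is $\phi_{\tau,i}\mu_i(ds')$. Hence $(Y_{\tau,i})_i$ has conditional law $\bigotimes_i\mu_i$. The $dN$ entries of $Y$ are therefore independent, and they include all observed next states. Let $Y'$ be a copy of $Y$, independent of everything else.

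*Double sampling.* Consider the sets $E=\{\rho\ne\rho'\}$ with $\rho,\rho'\in\mathcal R$, and let $Y(E)$ count the entries of $Y$ in $E$. Swapping corresponding entries of $Y$ and $Y'$ by independent fair coins preserves their joint law. Given the unordered pairs, the sets $E$ have at most $M^2$ traces. For a fixed trace, the event $\{Y'(E)=0,\ Y(E)\ge3L\}$ is either impossible or prescribes at least $3L$ coins. Thus

$$
\mathbb P\{\exists E:\ Y'(E)=0,\ Y(E)\ge3L\}\le M^22^{-3L}\le\xi_0/8.
$$

For fixed $E$, the count $Y(E)$ has mean $N\sum_i\mu_i(E)$ and variance at most its mean. If the mean is at least $6L$, Chebyshev's inequality gives $Y(E)\ge3L$ with probability at least $1/2$. Conditioning on $Y'$, we conclude that such a set with $Y'(E)=0$ exists with probability at most $\xi_0/4$. Outside these two events,

$$
Y'(E)=0\quad\Longrightarrow\quad\sum_\tau\mathbf 1_E(s_\tau')\le3L\ \text{ and }\ N\sum_i\mu_i(E)\le6L. \tag{S1}
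$$

*A finite net.* Given $Y'$, select one rule for each restriction of $\mathcal R$ to $Y'$. Restrict $\mathbf w$ to a uniform grid with $N+1$ values per coordinate. This produces at most $2M(N+1)^d$ functions $V_0$, independent of the data.

Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for predictable features and conditionally centered $H$-sub-Gaussian noise, $Z^2\le H^2\log\det\boldsymbol\Lambda+2H^2\log(1/\delta)$ with probability at least $1-\delta$. It applies to each $V_0$, by compliance and $|\epsilon_\tau(V_0)|\le H$. Take $\delta=e^{-L}$ and use $\det\boldsymbol\Lambda\le(1+N)^d$. Then $Z(V_0)\le H\sqrt{3L}$ throughout the net, except with probability $\xi_0/4$.

*Approximation.* Each $V\in\mathcal V$ has a net element with $|V-V_0|\le H/N+H\mathbf 1_E$, where $Y'(E)=0$. For any reals $a_\tau$, we have $\|\sum_\tau\boldsymbol\phi_\tau a_\tau\|_{\boldsymbol\Lambda^{-1}}\le\|\mathbf a\|_2$. Applying this to $a_\tau=\epsilon_\tau(V)-\epsilon_\tau(V_0)$ and using (S1) gives

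$$
Z(V)\le H\sqrt{3L}+2H+H\sqrt{3L}+H\sqrt{6L}.
$$

Since $L>2$ and $d\le L/\log2$, it follows that $Z(V)+H\sqrt d\le9H\sqrt L=\beta$. A union bound over $(h,k)$ completes the proof. ∎

*Proof of Theorem 2.* Work on the event of Lemma S1.

*Step A.* By Cauchy–Schwarz, each penalized estimate lies between $\nu_{h,i}^k(\widetilde V_{h+1})-2\beta\|\mathbf e_i\|_{(\boldsymbol\Lambda_h^k)^{-1}}$ and $\nu_{h,i}^k(\widetilde V_{h+1})$. The latter belongs to $[0,H-h+1]$. Let $\sigma(h,i)$ attain the minimum in Step A. After projection,

$$
\nu_{h,i}^{\sigma(h,i)}(\widetilde V_{h+1})-2\beta\|\mathbf e_i\|_{(\boldsymbol\Lambda_h^{\sigma(h,i)})^{-1}}\le\widetilde w_{h,i}\le\min_k\nu_{h,i}^k(\widetilde V_{h+1}).
$$

The right inequality, (3), and backward induction give $\widetilde V_h\le V_h^{\widetilde\pi}$. The left inequality and Lemma 1 bound $V_1^\star(s)-\widetilde V_1(s)$ by the right-hand side of (4).

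*Step B.* For each $\pi\in\mathcal R^H$, the array $\boldsymbol\nu_h^k(V_{h+1}^\pi)$ is plausible, because $V_{h+1}^\pi\in\mathcal V$. Hence $\underline V(\pi)\le V_1^\pi(s)$, and

$$
V_1^{\widehat\pi}(s)\ge\max\Big\{\widetilde V_1(s),\ \max_\pi\underline V(\pi)\Big\}. \tag{S2}
$$

This proves (a).

For (b), take an array attaining $\underline V(\pi^\star)$. Put $\mathbf w_h=\min_k\mathbf v_h^k$ and choose $\sigma(h,i)\in\arg\min_kv_{h,i}^k$. Then $\mathbf w_h$ and $\mathbf v_h^k$ agree on the support of $\mathbf x_h^{\sigma,k}$. Plausibility and Lemma S1 give $\|\boldsymbol\nu_h^k(U_{h+1})-\mathbf v_h^k\|_{\boldsymbol\Lambda_h^k}\le2\beta$, so

$$
\langle\mathbf x_h^{\sigma,k},\boldsymbol\nu_h^k(U_{h+1})-\mathbf w_h\rangle\le2\beta\|\mathbf x_h^{\sigma,k}\|_{(\boldsymbol\Lambda_h^k)^{-1}}.
$$

Lemma 1 and (S2) yield (5). ∎

### S1.3 Proof of Corollary 3

(a) Assumption 1 and Jensen's inequality give $\boldsymbol\Lambda_h^k\succeq c^\dagger N_k(x_{h,i}^\sigma)^2\mathbf e_i\mathbf e_i^\top$. Each of the $dH$ terms in (4) is therefore at most $2\beta/\sqrt{c^\dagger N_{\min}}$.

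(b), (c) Let $\mathbf 0\le\mathbf x\le\mathbf x_h^\sigma$ and $\alpha=\|\mathbf x\|_1$. For every $\mathbf v$, Assumption 2 gives

$$
\langle\mathbf x,\mathbf v\rangle^2\le\alpha\sum_ix_iv_i^2\le\frac{C\alpha}{N_k}\|\mathbf v\|_{\boldsymbol\Lambda_h^k}^2.
$$

Consequently, for every $\eta>0$,

$$
2\beta\|\mathbf x\|_{(\boldsymbol\Lambda_h^k)^{-1}}-\langle\mathbf x,\mathbf g_h^k\rangle\le2\beta\sqrt{\frac{C\alpha}{N_k}}-\gamma_k\alpha\le\eta\alpha+\frac{C\beta^2}{N_k(\gamma_k+\eta)}.
$$

For (c), apply this to the nonzero vectors $\mathbf x_h^{\sigma,k}$. There are at most $d$ of them, and their masses sum to one. With $\eta=\varepsilon^\star/H$, each stage of (5) contributes at most $(\varepsilon^\star+81\zeta F(\varepsilon^\star))/H=(1+81\zeta)\varepsilon^\star/H$. For (b), apply it to the $d$ vectors $x_{h,i}^\sigma\mathbf e_i$ in (4), with $\eta=\bar\varepsilon/H$. ∎

### S1.4 Proof of Theorem 4

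We first show how a pilot batch can conceal a change in the mean while preserving the Gram matrix.

Suppose that probing a feature $\boldsymbol\phi$ returns an independent Bernoulli variable with mean $\boldsymbol\phi^\top\mathbf f$. Reserve $m+2$ auxiliary coordinates, with basis vectors $\mathbf c_1,\dots,\mathbf c_m,\mathbf c_\circ,\mathbf c_\bullet$. For $T\subseteq[m]$ and $\mathbf b\in\{\pm1\}^m$, the *$(T,\mathbf b)$-configuration* is

$$
\mathbf c_j^\top\mathbf f=\frac{1+b_j\mathbf 1\{j\in T\}}2,\qquad
\mathbf c_\circ^\top\mathbf f=\frac12-\frac1{2m}\sum_{j\in T}b_j,\qquad
\mathbf c_\bullet^\top\mathbf f=\frac12.
$$

The *pilot* probes each $\mathbf c_j$ once and $\mathbf c_\bullet$ a total of $m$ times. Code the outcome at $\mathbf c_j$ as $B_j=1$ for a one and $B_j=-1$ for a zero. For $\mathbf y\in[-1,1]^m$, define

$$
\boldsymbol\psi(\mathbf y)=\frac1{4m}\sum_j\mathbf c_j+\frac14\mathbf c_\circ+\frac12\mathbf c_\bullet+\frac1{4m}\sum_jy_jB_j(\mathbf c_j-\mathbf c_\bullet)\in\Delta^{d-1}.
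$$

**Lemma S2 (Masking).**

(a) If $\mathbf b$ is uniform, the pilot outcomes are independent fair bits, whatever $T$ is.

(b) Almost surely, $\boldsymbol\psi(\mathbf y)^\top\mathbf f=\frac12+\frac1{8m}\sum_{j\in T}y_j$.

(c) Let $\mathbf q_1,\dots,\mathbf q_n\in\Delta^{d-1}$, and suppose $\sum_{t\le n}\mathbf y_t\mathbf y_t^\top\preceq8m^2\mathbf I$. The pilot, $n$ copies of $\boldsymbol\psi(\mathbf 0)$, and the features $\boldsymbol\phi_t=\frac12\mathbf q_t+\frac12\boldsymbol\psi(\mathbf y_t)$ together have Gram matrix at least $\frac16\sum_t\mathbf q_t\mathbf q_t^\top$.

*Proof.* We have $B_j=b_j$ for $j\in T$, and all other pilot outcomes are fair coins. This gives (a). The first three terms of $\boldsymbol\psi$ have total mean $1/2$, and $B_j(\mathbf c_j-\mathbf c_\bullet)^\top\mathbf f=\frac12\mathbf 1\{j\in T\}$. This gives (b).

For (c), fix $\mathbf v$ and put $\tilde v_j=B_j(\mathbf c_j-\mathbf c_\bullet)^\top\mathbf v$. Then $\mathbf q_t^\top\mathbf v=2\boldsymbol\phi_t^\top\mathbf v-\boldsymbol\psi(\mathbf 0)^\top\mathbf v-\mathbf y_t^\top\tilde{\mathbf v}/(4m)$. By Cauchy–Schwarz,

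$$
\frac16\sum_t(\mathbf q_t^\top\mathbf v)^2\le\sum_t(\boldsymbol\phi_t^\top\mathbf v)^2+n(\boldsymbol\psi(\mathbf 0)^\top\mathbf v)^2+\frac12\|\tilde{\mathbf v}\|_2^2.
$$

The last term is at most $\sum_j(\mathbf c_j^\top\mathbf v)^2+m(\mathbf c_\bullet^\top\mathbf v)^2$, which is the pilot's contribution. ∎

*Proof of Theorem 4.*

**Step 1: Instances.** Let $(\mathbf u^k)$ attain $\ell:=\omega(H\sqrt d/48,1/32)$, and note that $0\le\ell\le1/32$. Divide the coordinates into three blocks $0,1,2$ of size $d_0$, two reset coordinates, and $m+2$ auxiliary coordinates. Thus $m=d-3d_0-4\ge d/4$. A superscript $(j)$ places a vector or matrix in block $j$.

Put $H_0=\lfloor H/2\rfloor$, $f_0=1/(4H)$, $W_{H+1}=0$, and $W_h=\frac12+(1-f_0)W_{h+1}$. Then $W_h\le H/2$ for all $h$, and $W_{h+1}\ge H/8$ for $h\le H_0$. Set $\boldsymbol\delta_h^k=\mathbf u^k/W_{h+1}$ for $h\le H_0$, and $\boldsymbol\delta_h^k=\mathbf 0$ otherwise. It follows that

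$$
\|\boldsymbol\delta_h^k\|_\infty\le f_0,\qquad\|\boldsymbol\delta_h^k\|_{\mathbf G_k}^2\le d/36\le m/8. \tag{S3}
$$

The states are $s^+$ and $s^-$, and the initial state is $s^+$. An instance is indexed by bits $z_h$, with $z_h=0$ for $h>H_0$, and sign vectors $\mathbf b_h^k$. Source $k$ has the following components at stage $h$. Rewards are observed without noise.

| Coordinate | Reward | Probability of moving to $s^-$ |
|---|---|---|
| $i$ in block $z_h$ | $\frac12+g_i^k$ | $f_0$ |
| $i$ in block $1-z_h$ | $\frac12+g_i^k$ | $f_0+\delta_{h,i}^k$ |
| $i$ in block $2$ | $g_i^k$ | $1$ |
| first reset | $0$ | $\mathbf 1\{k\ne1\}$ |
| second reset | $0$ | $\mathbf 1\{k=1\}$ |
| auxiliary | $0$ | $(T_h,\mathbf b_h^k)$-configuration |

Here $T_h=[m]$ if $z_h=1$, and $T_h=\emptyset$ otherwise. Each source has a reset that surely leads to $s^+$, but the adversary can make either reset fail.

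Actions are simplex vectors. They are $\mathbf p^{(0)}$, listed first, $\mathbf p^{(1)}$, and every vector that the logging rule below can use. Set $\boldsymbol\phi(s^+,\mathbf a)=\mathbf a$. Set $\boldsymbol\phi(s^-,\mathbf a)=\mathbf a$ for the two reset basis vectors, and $\boldsymbol\phi(s^-,\mathbf a)=\mathbf p^{(2)}$ otherwise.

**Step 2: Logging.** At stage $h$, source $k$ plays the following list at $s^+$. The outcome of a probe is the indicator of moving to $s^-$. The list consists of the pilot and, for each $t\le n_k$, the four features

$$
\boldsymbol\psi(\mathbf 0),\qquad(\mathbf q_t^k)^{(2)},\qquad\tfrac12(\mathbf q_t^k)^{(j)}+\tfrac12\boldsymbol\psi(\mathbf y_{t,j})\quad(j=0,1),
$$

where $\mathbf y_{t,j}=-8(-1)^j\langle\mathbf q_t^k,\boldsymbol\delta_h^k\rangle\mathbf 1$. By (S3), these vectors lie in $[-1,1]^m$, and $\sum_t\mathbf y_{t,j}\mathbf y_{t,j}^\top\preceq8m^2\mathbf I$. They vanish for $h>H_0$, so no outcome of the last stage is needed.

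Assign two trajectories to each of the $2m+4n_k$ positions in the list. One plays that position at odd stages and the other at even stages. At the remaining stages they play the source's working reset, so every probe takes place at $s^+$. The pilot trajectories are completed first, and surplus trajectories always reset.

This uses $4m+8n_k\le N_k$ trajectories for probes. The rule is the same for all instances and uses only earlier observations from the same source. The data are therefore compliant and independent across sources.

**Step 3: The data do not reveal $z$.** Give $(z_h)_{h\le H_0}$ and all sign vectors independent uniform priors. By Lemma S2(a), the pilot outcomes are independent fair bits given $z$.

Now condition on the instance and the pilots. The remaining outcomes are independent. The first two features in each group of four have means $1/2$ and $1$. Write $\Delta_t=\langle\mathbf q_t^k,\boldsymbol\delta_h^k\rangle$. By Lemma S2(b), the other two have means

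$$
\tfrac12\big(f_0+\mathbf 1\{j\ne z_h\}\Delta_t\big)+\tfrac12\big(\tfrac12-z_h(-1)^j\Delta_t\big)=\tfrac12(f_0+j\Delta_t)+\tfrac14,
$$

because $\mathbf 1\{j\ne z_h\}=j+(-1)^jz_h$. None of these means depends on the instance, and neither do the reward functions. The data are thus independent of $z$.

**Step 4: Values.** By (3) and backward induction, every policy has robust value zero at $s^-$. Indeed, each coordinate available there has a source with zero reward that surely stays at $s^-$.

Fix $\pi$, and put $D_h=W_h-V_h^\pi(s^+)$ and $\ell_h=\ell\,\mathbf 1\{h\le H_0\}$. Suppose inductively that $D_{h+1}\ge0$, and write $V=W_{h+1}-D_{h+1}$. The robust action values at $s^+$ are as follows.

- The action $\mathbf p^{(z_h)}$ has value $\frac12+(1-f_0)V=W_h-(1-f_0)D_{h+1}$.
- The action $\mathbf p^{(1-z_h)}$ has value
$$
\sum_ip_i\min_k\big[\tfrac12+g_i^k+(1-f_0-\delta_{h,i}^k)V\big]\le W_h-\ell_h-(1-2f_0)D_{h+1}.
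$$
- Any other action has mass at most $1/2$ on blocks $0$ and $1$. The robust coefficients are at most $\frac12+V$ on those blocks and at most $V$ elsewhere. Since $f_0W_{h+1}\le1/8$, its value is at most $\frac14+V\le W_h-\frac18-D_{h+1}$.

Therefore

$$
D_h\ge\ell_h\big(1-\pi_h(\mathbf p^{(z_h)}\mid s^+)\big)+(1-2f_0)D_{h+1}\ge0.
$$

The policy $\pi^\star$ that plays $\mathbf p^{(z_h)}$ at $s^+$ and $\mathbf p^{(0)}$ at $s^-$ has all $D_h=0$, so it is optimal. As $(1-2f_0)^{H_0}\ge3/4$,

$$
\operatorname{SubOpt}(\pi;s^+)\ge\tfrac34\ell X,\qquad X=\sum_{h\le H_0}\big(1-\pi_h(\mathbf p^{(z_h)}\mid s^+)\big).
$$

For a learned policy, Step 3 gives $\mathbb EX\ge H_0/2$. Since $X\le H_0$, we have $\mathbb P(X\ge H_0/4)\ge1/3$ under the prior, and hence on some instance. Using $H_0\ge H/3$ proves (iii).

**Step 5: Properties (i) and (ii).** The rule $\pi_h^\star$ is greedy for the vector equal to $2$ on block $z_h$, $1$ on block $2$, and $0$ elsewhere. There are two states and $|\mathcal A|\le2^dKHN_{\max}$, so $M_{\mathcal R_{\rm lin}}\le|\mathcal A|^2$ gives the bound on $\zeta$. The features of $\pi_h^\star$ are $\mathbf p^{(z_h)}$ and $\mathbf p^{(2)}$, and the table shows that the gaps on these blocks are $\mathbf g^k$. Lemma S2(c) and the block-2 probes give

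$$
\boldsymbol\Lambda_h^k-\mathbf I\succeq\tfrac16\mathbf G_k^{(z_h)}+\mathbf G_k^{(2)}.
$$

This proves (i).

For (ii), fix $h$ and $\sigma$. Choose $\mathbf v^k$ with $\|\mathbf v^k\|_{\boldsymbol\Lambda_h^k}\le2\beta$ and $\langle\mathbf x_h^{\sigma,k},\mathbf v^k\rangle=2\beta\|\mathbf x_h^{\sigma,k}\|_{(\boldsymbol\Lambda_h^k)^{-1}}$. Stage $h$ of (5) contributes at most $\sum_ix_{h,i}^\sigma\max_k(v_i^k-g_{h,i}^k)$. The restrictions of $\mathbf v^k$ to blocks $z_h$ and $2$ have $\mathbf G_k$-norm at most $2\sqrt6\beta\le5\beta$. Since $\mathbf x_h^\sigma$ is a convex combination of $\mathbf p^{(z_h)}$ and $\mathbf p^{(2)}$, the contribution is at most $\omega(5\beta,\infty)$. ∎

### S1.5 Proof of Corollary 5

Let $d_0=\lfloor(d-6)/4\rfloor$ and $d_1=d_0-1\ge\max\{1,d/17\}$. Both designs below satisfy $n_k\le N_k/16+d_0$. Hence $8n_k+4d\le N_k/2+6d\le N_k$, and Theorem 4 applies. It remains to check coverage and bound $\ell=\omega(H\sqrt d/48,1/32)$ from below.

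(a) Take $\mathbf p$ uniform on $[d_1]$ and all gaps zero. For source $k$, use $n_k'=\lceil30c^\dagger N_k/d_1^2\rceil$ copies of $\mathbf e_{d_0}$ and of each $(\mathbf e_i+\mathbf e_{d_0})/2$, $i\le d_1$. Then $n_k\le1020c^\dagger N_k/d+d_0\le N_k/16+d_0$.

The inequality $v_i^2\le5[((v_i+v_{d_0})/2)^2+v_{d_0}^2]$ gives $\mathbf G_k\succeq(n_k'/5)\mathbf e_i\mathbf e_i^\top$. Together with Theorem 4(i) and $p_i\le1/d_1$, this verifies Assumption 1.

For a smallest source $k$, put

$$
\mathbf u^k=\eta\Big(\sum_{i\le d_1}\mathbf e_i-\mathbf e_{d_0}\Big),\qquad\eta=\min\Big\{\frac1{32},\frac H{48}\sqrt{\frac d{n_k'}}\Big\},
$$

and set the other perturbations to zero. Since $\|\mathbf u^k\|_{\mathbf G_k}^2=n_k'\eta^2$, this choice is feasible. Thus $\ell\ge\eta\gtrsim\min\{1,Hd^{3/2}/\sqrt{c^\dagger N_{\min}}\}$.

(b) Put $\eta=\min\{\varepsilon^\star/H,1/128\}$ and $a_k=\gamma_k+\eta\le1/64$. Let $J$ index the $K\wedge d_1$ largest values of $1/(N_ka_k)$. Give each $k\in J$ its own coordinate $i(k)\le d_1$, and define

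$$
\alpha_k=10^{-5}\frac{CdH^2}{N_ka_k^2},\qquad A=\sum_{k\in J}\alpha_k,\qquad p_{i(k)}=\frac{\alpha_k}{\max\{1,A\}}.
$$

Place the remaining mass of $\mathbf p$ on coordinate $d_0$, and take $\mathbf g^k=\gamma_k\mathbf 1$. Source $k$ uses $\lceil6N_kp_i/C\rceil$ copies of each $\mathbf e_i$. Then $n_k\le N_k/16+d_0$, and Theorem 4(i) verifies Assumption 2.

Set $\mathbf u^k=2a_k\mathbf e_{i(k)}$ for $k\in J$, and $\mathbf u^k=\mathbf 0$ otherwise. This is feasible, because $2a_k\le1/32$ and

$$
\|\mathbf u^k\|_{\mathbf G_k}^2\le24\cdot10^{-5}dH^2+2^{-10}\le dH^2/48^2.
$$

Hence $\ell\ge\sum_{k\in J}p_{i(k)}a_k$. If $A\ge1$, this is at least $\eta$. If $A<1$, it equals

$$
10^{-5}CdH^2\sum_{k\in J}\frac1{N_ka_k}\ge\frac{10^{-5}}{17}\cdot\frac{F(H\eta)}H\ge\frac{10^{-5}}{17}\,\eta,
$$

where we used $F(H\eta)\ge F(\varepsilon^\star)=\varepsilon^\star\ge H\eta$. Theorem 4(iii) completes the proof. ∎

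### S1.6 Proof of Proposition 6

**Instances.** Use $K$ target coordinates and the $m+2$ auxiliary coordinates of Lemma S2. Let $\mathbf h_1,\dots,\mathbf h_K\in\{\pm1\}^m$ be the nonconstant rows of a Sylvester–Hadamard matrix. Put

$$
n_k=\lfloor N_k/(6K)\rfloor\ge N_k/(12K),\qquad\Delta=\min\big\{1/16,\sqrt{m/(32n_1)}\big\},\qquad n_0=2\sum_kN_k.
$$

Draw $z\in\{2,\dots,K\}$, $\mathbf b\in\{\pm1\}^m$, and $\chi:[n_0]\to\{0,1\}$ independently and uniformly.

Take $\mathcal A=\Delta^{d-1}$. At the evaluation state $s$, the feature is uniform on the targets. At a logging state $s_\circ$, the feature equals the action. The other states are triples $(\{i,j\},\lambda,e)$ with distinct $i,j\in[K]$, a label $\lambda\in[n_0]$, and a bit $e$. There, action $\mathbf a$ has feature $a_1\mathbf e_{i\wedge j}+(1-a_1)\mathbf e_{i\vee j}$.

At stage 1, rewards vanish and auxiliary coordinates lead to $s_\circ$. In source $k$, target $i$ leads to

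$$
\big(\{i,j\},\ \lambda,\ \chi(\lambda)\oplus\mathbf 1\{i<j\}\big), \tag{S4}
$$

where $\lambda$ is uniform and $\oplus$ is addition modulo two. The partner is $j=k$ if $i\ne k$, and a fixed other index if $i=k$.

At stage 2, rewards are Bernoulli and all transitions lead to $s_\circ$. In source 1, target $i$ has mean $\frac12-\Delta\mathbf 1\{i=z\}$, and the auxiliary means form the $(T,\mathbf b)$-configuration with $T=\{j:h_{z,j}=1\}$. All means in the other sources are $1/2$.

An optimal policy uses $\chi$ to recover $i$ from (S4). It selects $\mathbf e_i$ unless $i=z$, in which case it selects the partner. Its value at $s$ is $1/2$. Under every selector, its mean features are supported on the targets, with entries at most $2/K$.

**Logging.** All trajectories start at $s_\circ$. Source $k$ plays each target $n_k$ times at stage 1, and these trajectories then select the smaller index of their pair. In source 1 that index is always $1\ne z$.

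The remaining trajectories play $\mathbf c_\bullet$ at stage 1. At stage 2 they run the pilot, $Kn_k$ copies of $\boldsymbol\psi(\mathbf 0)$, and $n_k$ copies of each

$$
\tfrac12\mathbf e_i+\tfrac12\boldsymbol\psi\big(16\Delta\mathbf 1\{k=1\}\mathbf h_i\big),\qquad i\in[K].
$$

This uses $3Kn_k+2m\le N_k$ trajectories, and any surplus plays $\mathbf c_\bullet$. Since $256\Delta^2n_1\sum_i\mathbf h_i\mathbf h_i^\top\preceq8m^2\mathbf I$, Lemma S2(c) applies. Both stages have Gram matrix at least $(n_k/6)\sum_{i\le K}\mathbf e_i\mathbf e_i^\top$, so Assumption 2 holds with $C=144$.

Orthogonality gives $\sum_{j\in T}h_{i,j}=\frac m2\mathbf 1\{i=z\}$. By Lemma S2(b), every stage-2 reward outside the pilot has conditional mean $1/2$. With Lemma S2(a), this shows that $z$ is independent of the data and $\chi$ jointly.

**Loss.** Let $q_{ij}$ be the weight that the learned policy puts on $\mathbf e_j$ at (S4), averaged over $\lambda$. At least half of the labels are absent from the data. For each absent label, $\chi(\lambda)$ is a fair bit given the data, so the state has the same conditional law for $(i,j)$ and $(j,i)$. Hence $\mathbb E[q_{ij}+q_{ji}]\ge1/2$.

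The adversary can select source $z$ at stage 1 and source 1 at stage 2. Therefore

$$
\mathbb E\operatorname{SubOpt}\ge\frac\Delta K\,\mathbb E\sum_{i\ne z}q_{iz}\ge\frac\Delta{2K(K-1)}\binom{K-1}2\ge\frac\Delta{12}.
$$

Since $\operatorname{SubOpt}\le\Delta$, it is at least $\Delta/24$ with probability at least $1/24$ on some instance. Finally, $\Delta\gtrsim\min\{1,d/\sqrt{N_1}\}$. ∎

### S1.7 Proof of Proposition 7

Run Step A with least squares on fold $h$ at stage $h$. If $\mathbf e_i$ is in the range of $\mathbf S_h^k$, use the penalty $\beta_0\|\mathbf e_i\|_{(\mathbf S_h^k)^+}$, where $\beta_0=H\sqrt{\log(2dKH/\xi)/2}$ and $+$ denotes the pseudoinverse. Otherwise use an infinite penalty.

Condition on the later folds and on the stage-$h$ state–action pairs of fold $h$. For $\mathbf e_i$ in the range, the coordinate estimate is an unbiased weighted sum of independent variables in $[0,H]$. Its squared weights sum to $\|\mathbf e_i\|_{(\mathbf S_h^k)^+}^2$. By Hoeffding's inequality and a union bound, all penalties dominate the corresponding errors with probability at least $1-\xi$.

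The proof of Theorem 2(a) now applies with these penalties. Under the coverage hypothesis, every coordinate with $x_{h,i}^\sigma>0$ is in the range and satisfies $x_{h,i}^\sigma\|\mathbf e_i\|_{(\mathbf S_h^k)^+}\le\sqrt{CHx_{h,i}^\sigma/N_k}$. Since $\sum_i\sqrt{x_{h,i}^\sigma}\le\sqrt d$, the suboptimality is at most $2\beta_0H\sqrt{CHd/N_{\min}}$, as claimed. ∎
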